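# Learning Monotone DNF with a Nearly Optimal Number of Incomplete Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of Monotone DNF from equivalence queries (EQs) and membership queries (MQs), when each point is answered by the membership oracle only with probability $q$. For $t$ terms over $n$ variables, the algorithm of Bshouty and Eiron makes $O((tn/q)^2)$ queries. We reduce this to

$$\tilde O\left(\frac{t(n+t)}{q}\right).$$

A second polynomial-time algorithm makes only $\tilde O(tn/q)$ MQs whenever $t$ and $1/q$ are polynomial in $n$. Both algorithms use Monotone DNF hypotheses. We prove, without complexity assumptions, that polynomial-time learners with DNF hypotheses need $\tilde\Omega(tn/q)$ MQs in this range, provided $t\ge\log^2 n$. Finally, with thresholds of monotone terms as hypotheses, $\tilde O(t(tn/q)^\varepsilon)$ EQs suffice in polynomial time, for every fixed $\varepsilon>0$.

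## 1. Introduction

With a reliable teacher, a Monotone DNF formula can be learned from $t+1$ EQs and $O(tn)$ MQs (Angluin 1988). Angluin and Slonim (1994) asked what happens when the teacher is permanently silent on a random set of points. Bshouty and Eiron (2002) showed that learning stays polynomial even if the probability $q$ of an answer is polynomially small. Their query bound is quadratic in $tn/q$.

Since one answer costs about $1/q$ queries, the natural target is $tn/q$. The difficulty is that silence is persistent. The learner cannot repeat a useful question, so it must find about $1/q$ different questions, any one of which would be useful.

In this work we reach that target up to logarithmic factors and prove a matching lower bound. The main observation concerns two nested positive points that differ in polylogarithmically many coordinates. After a suitable random restriction, a few of those coordinates can be used to rephrase every relevant query in many ways. A whole term can then be found with $\tilde O(n/q)$ MQs and no further counterexamples. Our three algorithms are three ways of obtaining such a pair of points.

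Section 2 describes the model and earlier work, and Section 3 states the results. Section 4 gives the algorithms and their analysis. Section 5 proves the lower bound, and Section 6 lists open problems.

## 2. Preliminaries

### 2.1 Exact Learning

The learner must identify a target $f:\{0,1\}^n\to\{0,1\}$. An EQ presents a hypothesis $H$. The reply is YES if $H\equiv f$, and otherwise it is a counterexample $x$ with $H(x)\ne f(x)$. A point $x$ is *positive* if $f(x)=1$ and *negative* otherwise. Counterexamples are chosen by an adversary who may see the entire past, including the learner's past coin tosses. The learner succeeds when it receives YES.

### 2.2 Incomplete Membership Queries

A point is *new* if it has never been given to the membership oracle. On a new point $x$, the oracle returns $f(x)$ with probability $q=1-p$ and "I don't know" with probability $p$, independently of the past. On any other point it repeats its earlier reply.

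### 2.3 Monotone DNF

We identify a point with the set of its coordinates that equal 1. A Monotone DNF with at most $t$ terms has at most $t$ minimal positive points, called *minterms*. A point is positive exactly when it contains a minterm. Logarithms are to base 2.

### 2.4 Previous Results

Angluin and Slonim (1994) learn Monotone DNF in polynomial time for constant $q$, with $O(tn^2)$ expected queries at $q=1/2$. Simon (2004) matches the efficiency of the classical algorithm while tolerating a constant fraction of missing answers, somewhat above 60%. Our concern is small $q$, where the best bound we know of is the following.

**Theorem 1** *(Bshouty and Eiron 2002, Theorem 2 and Lemma 7) With probability at least $1-\delta$, Monotone DNF can be learned with $O((\frac{tn}{q}\log\frac1\delta)^2)$ queries in time $O((\frac{tn}{q}\log\frac1\delta)^3)$.*

For general concept classes, missing answers can destroy efficient learnability (Simon 2004, Feldman et al. 2007). Bshouty et al. (1996) study the minimization of EQs when all MQs are answered.

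We borrow several ideas. From Bshouty and Eiron we take the step of intersecting a stored positive point with a counterexample, and the device of keeping unanswered points in the hypothesis. Deleting coordinates one at a time is the method of Valiant (1984) and Angluin (1988). Our random restriction is analyzed by an Occam-type union bound (Blumer et al. 1987). Section 4.5 uses Winnow (Littlestone 1988) on a growing set of features, as Alman et al. (2025) do for $k$-term DNF. The lower bound builds on approximate fingerprints (Angluin 1990).

## 3. Statement of Main Results

Fix a constant $0<\varepsilon\le1$ and let $0<\delta<1$. Let $N$ be the least power of two with

$$N\ge\max\left\{N_0,\ \frac{tn}{q}\log\frac2\delta\right\},$$

where $N_0=N_0(\varepsilon)$ is a sufficiently large constant. The notation $\tilde O$ hides powers of $\log N$ and constants depending on $\varepsilon$. Unlike the algorithm of Theorem 1, ours take $t$, $p$ and $\delta$ as input. Upper bounds on $t$ and $p$ suffice.

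**Theorem 2** *Each of the following is achieved by an algorithm that runs in time polynomial in $N$ and learns Monotone DNF with probability at least $1-\delta$.*

*(a) The hypotheses are Monotone DNF formulas, and the total number of queries is at most*
$$Q=\tilde O\left(\frac{t(n+t)}{q}\log\frac2\delta\right).$$
*The running time is $\tilde O(nQ^2)$.*

*(b) The hypotheses are Monotone DNF formulas, and the number of MQs is*
$$\tilde O\left(\frac{t(n+N^\varepsilon)}{q}\log\frac2\delta\right).$$

*(c) The hypotheses are thresholds of monotone terms, and the number of EQs is*
$$\tilde O\left(tN^\varepsilon\log\frac2\delta\right).$$

*In (b) and (c), the degree of the running time depends on $\varepsilon$.*

**Theorem 3** *Let $\sigma\ge2$ and $k=\lceil\log\sigma\rceil+1$, and suppose that $k\le t\le\sigma$ and $n\ge48k^2$. Consider a learner, of any running time, that asks at most $\sigma$ EQs, each a DNF with at most $\sigma$ terms. Suppose it succeeds with probability at least $1/2$ on every Monotone DNF with at most $t$ terms. Then, for some target and equivalence oracle, it makes at least $tn/(100qk^2)$ MQs in expectation.*

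When $t$ and $1/q$ are polynomial in $n$, we can choose $\varepsilon$ so that $N^\varepsilon\le n$, and take $\sigma=n^{O(1)}$. This gives:

**Corollary 4** *Let $\delta\le1/2$ be constant, let $\log^2n\le t\le n^{O(1)}$, and let $1/q\le n^{O(1)}$. The number of MQs needed to learn Monotone DNF in polynomial time with DNF hypotheses is $\tilde\Theta(tn/q)$. If $t\le n$, the same holds for the total number of queries.*

## 4. New Algorithms for Learning with Incomplete Membership Queries

We begin with an informal description. Each algorithm keeps a *pool* of points, from which it builds its hypothesis, and aims to get every minterm into the pool. A *gap* is a pair $(y,z)$ with $z\subseteq y$ and $z$ positive. Its *size* is $|y\setminus z|$. Section 4.2 turns a gap of polylogarithmic size into a short list that includes a minterm contained in $y$.

It remains to find gaps, and to ensure that they do not keep leading to minterms that were already found. Section 4.3 intersects a few randomly chosen counterexamples with later ones. Section 4.4 uses a large batch of counterexamples to predict which coordinates can be deleted. Section 4.5 intersects several counterexamples at once.

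Throughout this section,

$$\ell=\log N,\qquad L=6\ell,\qquad K=\lceil10\ell/q\rceil,\qquad s=(\ell+1)L,\qquad h=s(s+1).$$

Note that $(1-q)^K\le e^{-qK}\le N^{-10}$.

### 4.1 Runs and Probes

Each algorithm makes up to $\lceil\log(2/\delta)\rceil$ *runs*. A run either receives YES or is abandoned. We will check that each algorithm, over all its runs, receives the answer 1 on at most $N^3$ new points.

**Lemma 5** *With probability at least $1-\delta/2$, such an algorithm queries fewer than $N^5$ distinct positive points.*

**Proof** Each new positive point is answered with probability $q\ge1/N$, independently of the past. By the Chernoff bound, $N^5$ such trials give at most $N^3$ answers with probability at most $e^{-N^4/8}\le\delta/2$. ∎

For the analysis, we cut off the execution if it queries $N^5$ distinct positive points. Every failure probability below refers to failure before this cutoff, and holds conditionally on any history. It is therefore enough to show that each run is abandoned with probability at most $1/2$.

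For $B\subseteq y$ with $|B|=L$, the procedure **Probe**$(y,B)$ queries new points of the form $y\setminus B'$ with $B'\subseteq B$. It stops and *succeeds* at the first answer 1. It fails after $K$ queries without such an answer, or if no new point remains. It has two properties:

- If it succeeds, then $y$ is positive.
- If $y\setminus B$ is positive, it fails with probability at most $N^{-10}$. Indeed, all $2^L=N^6$ eligible points are then positive, so at least $K$ of them are new.

### 4.2 From a Gap to a Minterm

> **Procedure Complete$(y,z)$**, for a gap of size at least $h$.
>
> Let $w$ be the largest integer with $(s+1)^w\le4t$. Repeat $10\ell$ times:
>
> 1. Choose a uniformly random $s$-subset $S$ of $y\setminus z$. Split it into $\ell+1$ blocks of size $L$. Let $u\leftarrow z$.
> 2. For each $v\in z$ in turn, call Probe$((u\setminus\{v\})\cup S,B)$ for every block $B$. If some call succeeds, delete $v$ from $u$.
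> 3. Add to the output list all points $u\cup W$ with $W\subseteq S$ and $|W|\le w$.

*Figure 1: Finding a minterm from a gap.*

**Lemma 6** *Complete makes $\tilde O(n)$ probes, hence $\tilde O(n/q)$ MQs, and outputs at most $40t\ell$ points. Except with probability $N^{-10}$, one of these is a minterm contained in $y$.*

**Proof** A repetition makes at most $n(\ell+1)$ probes and outputs at most $(s+1)^w\le4t$ points. We show that it outputs a minterm with probability at least $1/2$.

A minterm $M$ lies in $z\cup S$ only if $M\setminus z\subseteq S$. If $|M\setminus z|>w$, this has probability at most

$$(s/h)^{w+1}=(s+1)^{-(w+1)}<\frac1{4t}.$$

So, with probability at least $3/4$, every minterm contained in $z\cup S$ has at most $w$ elements in $S$. Assume this. Since $w\le\ell$, every such minterm is disjoint from some block.

Consequently, whenever $(u\setminus\{v\})\cup S$ is positive, it stays positive after some block is removed. Except with probability $nN^{-10}$, Step 2 therefore deletes $v$ exactly when $(u\setminus\{v\})\cup S$ is positive.

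The final point $u\cup S$ is positive, so it contains a minterm $M$. Any $v\in u\setminus M$ would have been deleted at its turn. Hence $M=u\cup(M\cap S)$, and Step 3 outputs it. ∎

### 4.3 Few Queries in Total

Here and in Section 4.4, the hypothesis accepts $x$ if $x$ contains a point of the pool. This is a Monotone DNF. The pool is initially empty and is kept between runs. On a negative counterexample $x$, we delete all pool points contained in $x$ and ask again. Thus positive points are never deleted, and there are no more negative counterexamples than insertions.

Let $x_1,x_2,\ldots$ be the positive counterexamples of a run. *Step* $\tau$ begins when $x_\tau$ arrives.

A *descent* started in step $a$ is a pair $(y,z)$, initially $y=z=x_a$. We call $z$ its *value*. In each later step it may *move* once, replacing $z$ by a proper subset on which the oracle answered 1. If $|y\setminus z|\ge h$ after a move, the output of Complete$(y,z)$ is added to the pool and we set $y\leftarrow z$. The descent is *active* until it has made $R=3\ell+1$ such calls. It takes at most $J=hR+1$ values. A value *survives* a step if an active descent holds it at the start of the step and does not move.

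For a minterm $M$, step $\tau$ is an *$M$-step* if $M\subseteq x_\tau$ and $M$ is not in the pool when $x_\tau$ arrives. A step is *clean* if no minterm contained in $x_\tau$ is in the pool at that time.

Many descents may end up finding the same minterm. The next lemma limits this waste.

**Lemma 7** *Consider a run of at most $N^3$ steps in which every call to Complete succeeds. Suppose that, for every minterm $M$, no value $z\supseteq M$ of a descent survives $G$ $M$-steps. Then the clean steps in which descents start can be covered by $tR$ sets, each consisting of at most $JG$ consecutive $M$-steps for some $M$.*

**Proof** Consider a descent started in a clean step $a$. We first find a minterm $M$ and a step $\tau\ge a$ such that the descent is active and its value contains $M$ throughout steps $a,\ldots,\tau$, and

$$e_M-a+1\le2(\tau-a+1),\tag{1}$$

where $e_M$ is the last $M$-step of the run.

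If the descent is still active at the end of the run, let $M$ be a minterm contained in its last value, and let $\tau$ be the last step.

Otherwise, let $\tau_0=a$ and let $\tau_1,\ldots,\tau_R$ be the steps of its calls to Complete. Since $2^R>N^3$, some $r<R$ satisfies $\tau_{r+1}-a+1\le2(\tau_r-a+1)$. The call in step $\tau_{r+1}$ puts into the pool a minterm $M$ contained in the value held at the end of step $\tau_r$. Thus $e_M\le\tau_{r+1}$, and we take $\tau=\tau_r$.

In both cases $a$ is an $M$-step, because it is clean. Among steps $a,\ldots,\tau$, at most $J$ start or move the descent, and each value survives at most $G-1$ $M$-steps. So $[a,\tau]$ contains at most $JG$ $M$-steps.

Now group the starting steps $a$ by their minterm $M$ and by the integer $j\in\{0,\ldots,3\ell\}$ with $2^{j-1}<e_M-a+1\le2^j$. There are at most $tR$ groups. If $a$ is the earliest member of a group and $a'$ is any member, then (1) gives

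$$a'-a<(e_M-a+1)-2^{j-1}\le\frac{e_M-a+1}{2}\le\tau-a+1.$$

Hence the whole group consists of $M$-steps in $[a,\tau]$. ∎

> **Algorithm FewQueries** (one run).
>
> Let $D=2tRJ$ and $T=4DK$. Every positive counterexample and every queried point, including those queried by Probe, is added to the pool.
>
> For $\tau=1,\ldots,T$:
>
> 1. Obtain a positive counterexample $x_\tau$. Halt on YES.
> 2. For every active descent $(y,z)$, query $z\cap x_\tau$. If the answer is 1, move there.
> 3. With probability $1/K$, start a descent at $x_\tau$.
>
> Abandon the run if more than $D$ descents are started or the loop ends.

*Figure 2: The algorithm for Theorem 2(a).*

**Lemma 8** *A run of FewQueries makes $\tilde O(t(n+t)/q)$ MQs and pool insertions. It is abandoned with probability at most $1/2$.*

**Proof** We have $D=\tilde O(t)$ and $T=\tilde O(t/q)\le N^3$. The intersections cost at most $DT=\tilde O(t^2/q)$ MQs. The at most $DR$ calls to Complete cost $\tilde O(tn/q)$ MQs and output $\tilde O(t^2)$ points. This proves the first claim.

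Every value $z$ is in the pool, so $z\cap x_\tau$ is a proper subset of $z$. Suppose that $M\subseteq z$ and that $\tau$ is an $M$-step. Then $z\cap x_\tau$ is positive. It is also new when $x_\tau$ arrives, since otherwise it would be in the pool and the hypothesis would accept $x_\tau$. Conditioned on the history up to that arrival, the descent therefore moves with probability $q$.

A given value $z\supseteq M$ thus survives $K$ $M$-steps with probability at most $N^{-10}$. A union bound over values, minterms and calls to Complete shows that the assumptions of Lemma 7 hold with $G=K$, except with probability $1/N$.

Whether a step is an $M$-step is determined before its coin in item 3 is tossed. So, except with probability $tTe^{-J/3}$, every set of at most $JK$ consecutive $M$-steps, for every $M$, starts at most $2J$ descents. All steps are clean, so Lemma 7 then bounds the number of descents by $2tRJ=D$.

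Finally, the probability of completing $T$ steps while starting at most $D$ descents is at most $e^{-D}$, since $T$ tosses give $4D$ starts in expectation. The three failure probabilities sum to less than $1/2$. ∎

### 4.4 Few Membership Queries

The term $t^2/q$ in Lemma 8 comes from pairing every counterexample with every descent. We now avoid this pairing, at the price of more EQs. Let

$$\gamma=\varepsilon/15,\qquad s'=\lceil16L/\gamma\rceil,\qquad k_0=\left\lceil\max\{4s',\,2L\cdot4^{1/\gamma}\}\right\rceil.$$

Both $s'$ and $k_0$ are $\Theta(\ell)$. We first show that a gap of logarithmic size is enough.

**Lemma 9** *There is a procedure Widen$(y,z)$ that, given a gap of size at least $2s'$, makes $\tilde O((n+N^\gamma)/q)$ MQs and outputs $N^{O(1)}$ points. Except with probability $2/N$, one of these is a minterm contained in $y$.*

**Proof** Choose a uniformly random $s'$-subset $S$ of $y\setminus z$, and let $u\leftarrow z$. Repeat the following at most $h$ times.

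1. Choose random disjoint $L$-subsets $B,B'$ of $S$, and call Probe$((u\cup S)\setminus B,B')$. Retry until a call succeeds, giving up after $\lceil20\ell N^\gamma\rceil$ tries.
2. With this $B$, call Probe$((u\setminus\{v\})\cup S,B)$ for each $v\in u$. At the first success, delete $v$ from $u$ and begin the next iteration. If there is no success, output all points $u\cup W$ with $W\subseteq S$, and stop.

After $h$ deletions, output Complete$(y,u\cup S)$. This call is legal, because $u\cup S$ is always positive. The bounds on MQs and output size are immediate.

As in Lemma 6, except with probability $t2^{-2\ell}\le1/N$, every minterm contained in $z\cup S$ has at most $2\ell$ elements in $S$. Then $B\cup B'$ avoids a given minterm in $u\cup S$ with probability at least

$$(1-4\ell/s')^{2L}\ge2^{-16\ell L/s'}\ge N^{-\gamma}.$$

So item 1 gives up with probability at most $N^{-10}$.

When item 1 succeeds, $(u\cup S)\setminus B$ contains a minterm $M$. If $u\not\subseteq M$, item 2 deletes a coordinate, except with probability $N^{-10}$. If $u\subseteq M$ and item 2 stops, its output includes $M$. Summing the failure probabilities, including that of Complete, proves the lemma. ∎

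A *batch* $X$ is a sequence of $m$ positive counterexamples, where $m=N^{O(1)}$ is fixed in the proof of Lemma 10. On receiving a member $x$, we add $x\cap x'$ to the pool for every member $x'$ received so far, including $x'=x$. Hence:

$$\text{if } x,x'\in X \text{ and } x\cap x' \text{ is positive, then no member later than both contains } x\cap x'.\tag{2}$$

Call a set $U$ of coordinates *rich for $M$* if $k=|U\setminus M|$ satisfies

$$k\ge k_0\qquad\text{and}\qquad|U|\le k\left(\frac{k}{2L}\right)^\gamma.$$

Deleting a small random subset of a rich set has a reasonable chance of leaving $M$ intact. The next lemma finds rich sets without asking any MQ.

**Lemma 10** *From a batch $X$ one can compute in polynomial time, for each $x\in X$, a list of $\tilde O(N^\gamma)$ subsets of $x$, with the following property. For at least $3/4$ of the members $x$, and every minterm $M\subseteq x$, the list of $x$ includes a set that is rich for $M$.*

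**Proof** Choose a constant $\theta>0$, and let $g=\lfloor2\ell/\log(1/\theta)\rfloor$. We take $\theta$ small enough that $g\le k_0$ and that $\{1,\ldots,2k_0\}$ has at most $N^\gamma$ subsets $\Gamma$ of size at most $g$. This is possible because $k_0=\Theta(\ell)$.

*The lists.* A *scan* of $x$ starts with $Y=X$ and visits $v=1,\ldots,n$. At $v$, let $\rho_v$ be the fraction of the current $Y$ that does not contain $v$. Call $v$ *rare* if $1-\rho_v<\theta$. The scan either *skips* $v$, leaving $Y$ unchanged, or *filters* on $v$, keeping only the members of $Y$ that agree with $x$ at $v$. It always filters on coordinates that are not rare.

The $\Gamma$-scan skips the rare coordinates outside $x$, and filters on the $i$-th rare element of $x$ exactly when $i\in\Gamma$. It produces the set $U_0$ of the first $k_0$ skipped elements of $x$ (all of them, if there are fewer), and the sets

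$$U_j=\{v\in x: v\text{ is not rare and }\rho_v\ge2^{-j}\},\qquad1\le j\le\lceil\log m\rceil.$$

The list of $x$ consists of these sets for all $\Gamma$.

Fix a minterm $M$. Call $x\in X$ *bad* if $M\subseteq x$ and its list has no set rich for $M$. It suffices to show that at most $m/(4t)$ members are bad.

*The ideal scan.* For the analysis, consider the scan of $x\supseteq M$ that filters on a rare coordinate exactly when it belongs to $M$. As $x$ ranges over the members containing $M$, these scans form a decision tree. The tree branches only at coordinates that are outside $M$ and not rare. For a leaf $\lambda$, let $I_1$ and $I_0$ be the branching coordinates on its path that are in $x$ and outside $x$, respectively. Put

$$\phi(\lambda)=\prod_{v\in M}(1-\rho_v),\qquad\psi(\lambda)=\prod_{v\in I_0}\rho_v\prod_{v\in I_1}(1-\rho_v).$$

The final set $Y$ at $\lambda$ has size $m\phi(\lambda)\psi(\lambda)$ and includes every member that reaches $\lambda$. Also $\sum_\lambda\psi(\lambda)\le1$, since the two weights at each branching sum to 1. Hence at most $m/(8t)$ members reach leaves with $\phi(\lambda)<1/(8t)$.

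From now on consider a bad $x$ whose leaf has $\phi(\lambda)\ge1/(8t)$. Then at most $g$ elements of $M$ are rare, and

$$\sum_{v\in M}\rho_v\le\ln(8t)\le L.\tag{3}$$

Let $\Gamma$ record which of the first $2k_0$ rare elements of $x$ in the ideal scan belong to $M$. The $\Gamma$-scan agrees with the ideal scan until a $(2k_0+1)$-st rare element of $x$ is met. If the ideal scan skipped $k_0$ elements of $x$, the first $k_0$ of them would come before that point. Then $U_0$ would be a $k_0$-set disjoint from $M$, and so rich. Therefore fewer than $k_0$ elements of $x$ are skipped, and the two scans coincide.

*Few such members share a leaf.* Let $x^1,x^2,\ldots$ be the bad members at $\lambda$, in order of arrival. They agree on all coordinates that are not skipped. So the points $x^1\cap x^i$ can differ only on the skipped elements of $x^1$. These points are positive, and by (2) they are distinct. Hence $\lambda$ has at most $2^{k_0}$ bad members.

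*Summing over leaves.* Let $k_j=|U_j\setminus M|$ for $j\ge1$. By (3), $|U_j|\le k_j+2^jL$. If $k_j\ge k_0$, then $(k_j/2L)^\gamma\ge4$, and since $U_j$ is not rich, $2^jL>\frac12k_j(k_j/2L)^\gamma$. In all cases, therefore,

$$k_j\le k_0\,2^{j/(1+\gamma)}.$$

Fix a constant $\beta$ with $1/(1+\gamma)<\beta<1$. Every nonzero $\rho_v$ is at least $1/m$, so

$$\sum_{v\in I_1}\rho_v^\beta\le\sum_{j\ge1}k_0\,2^{j/(1+\gamma)}\,2^{-(j-1)\beta}=O(\ell).$$

Each summand on the left is at most $(1-\theta)^\beta<1$. It follows that $\prod_{v\in I_1}(1-\rho_v^\beta)\ge N^{-C}$, for a constant $C$ that depends on $\varepsilon$ but not on $m$.

Reweight the two sides of every branching by $\rho_v^\beta$ and $1-\rho_v^\beta$. The leaf weights again sum to at most 1, and each leaf under consideration has weight at least $\psi(\lambda)^\beta N^{-C}$. Over these leaves, then, $\sum\psi(\lambda)^\beta\le N^C$. The number of bad members that reach them is at most

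$$\sum_\lambda\min\{2^{k_0},m\psi(\lambda)\}\le2^{k_0}m^\beta\sum_\lambda\psi(\lambda)^\beta\le2^{k_0}m^\beta N^C.$$

For $m=\lceil(8t\,2^{k_0}N^C)^{1/(1-\beta)}\rceil=N^{O(1)}$, this is at most $m/(8t)$. ∎

> **Algorithm FewMQs** (one run).
>
> Perform $t+1$ rounds, halting on YES, and then abandon the run. In each round, collect a batch $X$ and repeat $10\ell$ times:
>
> 1. Choose $x\in X$ uniformly at random. Let $z\leftarrow x$.
> 2. While $|x\setminus z|<2s'$:
>    - For every $U$ in the list of $x$ and every $1\le j\le\min\{L,|U\cap z|\}$, query $z\setminus A$ for $\lceil2KN^{14\gamma}\rceil$ independent uniform $j$-subsets $A$ of $U\cap z$.
>    - Replace $z$ by one of these points that was answered 1. If there is none, give up this repetition.
> 3. Add the output of Widen$(x,z)$ to the pool.

*Figure 3: The algorithm for Theorem 2(b).*

**Lemma 11** *A run of FewMQs makes $\tilde O(t(n+N^\varepsilon)/q)$ MQs and $N^{O(1)}$ pool insertions. It is abandoned with probability at most $1/2$.*

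**Proof** The loop in item 2 has at most $2s'$ iterations, each with $\tilde O(N^{15\gamma}/q)$ MQs. Together with Lemma 9, this gives the first claim.

Suppose that $x$ has the property in Lemma 10, and consider one iteration. Let $M\subseteq z$ be a minterm, and let $U$ be a set in the list that is rich for $M$. Put $k=|U\setminus M|$, $\kappa=k/(2L)$ and $j=\lceil L/\log\kappa\rceil$. Then

$$\kappa^\gamma\ge4,\qquad j\le L\le k/4,\qquad N^6\le\kappa^j\le N^7.$$

The set $(U\cap z)\setminus M$ has size $k'\ge k-2s'\ge k/2$. A random $j$-subset $A$ therefore avoids $M$ with probability at least

$$\left(\frac{k'-j}{|U|}\right)^j\ge\left(\frac1{4\kappa^\gamma}\right)^j\ge\kappa^{-2\gamma j}\ge N^{-14\gamma}.$$

Conditioned on this, $z\setminus A$ is uniform over $\binom{k'}{j}\ge\kappa^j\ge N^6$ positive points, so it is new with probability at least $1/2$. Each query is thus answered 1 with conditional probability at least $qN^{-14\gamma}/2$. The iteration fails with probability at most $N^{-10}$.

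By Lemmas 9 and 10, a repetition adds a minterm contained in a member of $X$ with probability at least $1/2$. A round fails to do so with probability at most $N^{-10}$. Such a minterm was not in the pool when the round began, because the members of $X$ are counterexamples. So, except with probability $tN^{-10}$, no positive counterexample remains after $t$ rounds, and the run receives YES. ∎

### 4.5 Few Equivalence Queries

Choose a constant integer $c\ge1$ with $6\log(2c)/c\le\varepsilon$. Let

$$b=(4c+7)\ell,\qquad G=\lceil c(b+1)N^\varepsilon\rceil+1,\qquad T=tb+tRJG+1.$$

Then $T=\tilde O(tN^\varepsilon)\le N^3$. Descents are defined as in Section 4.3.

> **Algorithm FewEQs** (one run).
>
> Start with an empty pool. A point gets weight $2^{-b}$ when it first enters the pool. The hypothesis accepts $x$ if the pool points contained in $x$ have total weight at least 1. On a negative counterexample, set the weights of those points to 0. On a positive counterexample, double them.
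>
> For $\tau=1,\ldots,T$:
>
> 1. Obtain a positive counterexample $x_\tau$. Halt on YES.
> 2. For every active descent $(y,z)$, go through all choices of between 1 and $c$ positive counterexamples received since $z$ took its value. For each choice:
>    - Let $z'$ be their intersection with $z$. Add $z'$ to the pool.
>    - Let $B$ be the first $\min\{L,|z\setminus z'|\}$ elements of $z\setminus z'$. Query $z\setminus B'$ for every nonempty $B'\subseteq B$.
>
>    At the first answer 1, move to that point and proceed to the next descent.
> 3. Start a descent at $x_\tau$.
>
> Abandon the run if the loop ends.

*Figure 4: The algorithm for Theorem 2(c).*

**Lemma 12** *A run of FewEQs makes at most $2T+2$ EQs. It is abandoned with probability at most $1/2$.*

**Proof** At most $TJ(T+1)^c+40t\ell TR\le2^b$ points enter the pool, so their initial weights sum to at most 1. A positive counterexample adds less than 1 to the total weight, and a negative one removes at least 1. This bounds the number of EQs.

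The weight of a positive point never decreases. Hence a positive point in the pool is contained in at most $b$ later positive counterexamples. In particular, at most $tb$ steps are not clean.

We claim that no value $z\supseteq M$ survives $G$ $M$-steps. Suppose one does. Let $A_1,\ldots,A_G$ be the sets $z\setminus x_\tau$ for those steps, in order. They are all disjoint from $M$.

Every union $V$ of at most $c$ of these sets has fewer than $L$ elements. Otherwise item 2 would query $2^L-1>N^5$ positive points and reach the cutoff. So $z\setminus V$ is queried for every nonempty such $V$, and there are at most $N^5\le2^L$ different unions.

To indices $i_1<\dots<i_c$, associate the chain $V_1\subseteq\dots\subseteq V_c$ with $V_j=A_{i_1}\cup\dots\cup A_{i_j}$. A chain is determined by $V_c$ and by the position at which each of its elements first appears. So there are at most $(2c)^L$ chains.

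Fix a chain and the indices $i_1,\ldots,i_{j-1}$. At the earliest possible choice of $i_j$, the positive point $z\setminus V_j$ is put into the pool. Every later choice is a counterexample that contains this point. So there are at most $b+1$ choices for $i_j$. It follows that

$$(G/c)^c\le\binom Gc\le(2c)^L(b+1)^c.$$

This gives $G\le c(b+1)N^{6\log(2c)/c}\le c(b+1)N^\varepsilon$, a contradiction.

All calls to Complete succeed, except with probability $TRN^{-10}<1/2$. In that case Lemma 7 bounds the number of clean steps by $tRJG$, so the run cannot complete $T$ steps. ∎

**Proof of Theorem 2** We first check the assumption of Lemma 5. Over all runs, FewQueries and FewMQs make $\tilde O(N^2)\le N^3$ MQs. In FewEQs, each answer 1 either causes a move or ends a probe. There are thus $\tilde O(Tn)$ such answers per run, and at most $N^3$ in all.

The success probabilities and query bounds now follow from Lemmas 5, 8, 11 and 12. All pools and enumerations have size $N^{O(1)}$, so the running times are polynomial. In FewQueries, each EQ or probe examines $\tilde O(Q)$ points, which gives time $\tilde O(nQ^2)$. ∎

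## 5. A Lower Bound

We combine $d=\lfloor t/k\rfloor$ independent read-once formulas. For each of them, a small DNF hypothesis must either make an error that reveals nothing, or accept a point that is very unlikely to be positive.

Let $V$ be a set of $\lfloor n/2\rfloor$ variables. Call $x\subseteq V$ *high* if $|V\setminus x|<k$, and *low* if $|x|\le|V|/2$.

**Lemma 13** *A DNF over $V$ with at most $\sigma$ terms that accepts every high point also accepts a low point.*

**Proof** Delete $k-1$ independent uniform elements from $V$. The result is high. A term with more than $|V|/2$ positive literals accepts it with probability less than $2^{-(k-1)}\le1/\sigma$. So some satisfiable term has at most $|V|/2$ positive literals, and its minimal satisfying point is low. ∎

**Proof of Theorem 3** Choose distinct $k$-subsets $\alpha_1,\ldots,\alpha_d$ of the variables outside $V$. They exist because $d\le2^k\le\binom{2k}{k}$. Choose independent uniform colorings $\chi_1,\ldots,\chi_d:V\to\{1,\ldots,k\}$. Let $f$ have the $dk\le t$ terms $\alpha_i\cup\chi_i^{-1}(j)$.

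For $x\subseteq V$, the point $\alpha_i\cup x$ is positive exactly when $V\setminus x$ misses some color of $\chi_i$. This always holds if $x$ is high. For a fixed low $x$, it holds with probability at most $\pi=ke^{-n/(6k)}$. Since $k\sigma\le2^{2k}$ and $n\ge48k^2$, we have $\sigma\pi\le2^{-n/(8k)}$.

The equivalence oracle keeps a pointer $i$, initially 1. Given $H$, it does the following as long as $i\le d$.

1. If $H$ rejects $\alpha_i\cup x$ for some high $x$, it returns the lexicographically first such point.
2. Otherwise, by Lemma 13, $H$ accepts $\alpha_i\cup y$ for some low $y$. The oracle takes the first such point. If that point is negative, the oracle returns it. If it is positive, the oracle records $y_i=y$, increments $i$, and continues with the same $H$.

Once $i>d$, the oracle gives any valid reply. The learner can receive YES only after the pointer has passed $d$.

Fix the learner's coins and the set of points on which the membership oracle is silent. Both are independent of the colorings. Let $r=\lfloor dn/(16k)\rfloor$, and suppose that the pointer passes $d$ after at most $r$ distinct points have been answered.

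Up to that moment, the execution is determined by a string of $r$ answer bits, padded if necessary, and by the indices of the EQs at which the $d$ increments occur. There are at most $2^r\sigma^d$ such descriptions. Each determines $y_1,\ldots,y_d$ without reference to the colorings, and all the points $\alpha_i\cup y_i$ must be positive. So the probability of this event is at most

$$2^r(\sigma\pi)^d\le2^{-dn/(16k)}\le\frac18.$$

Hence more than $r$ distinct points are answered with probability at least $3/8$. The expected number of distinct answered points is at most $q$ times the expected number of MQs. Since $d\ge t/(2k)$, the expected number of MQs is at least

$$\frac{3(r+1)}{8q}\ge\frac{3tn}{256\,qk^2}\ge\frac{tn}{100\,qk^2}.$$

Some choice of the colorings attains this average. ∎

## 6. Conclusion

In the range of Corollary 4, a teacher who answers with probability $q$ multiplies the classical $O(tn)$ bound on MQs by $1/q$, up to logarithmic factors. With DNF hypotheses this loss is unavoidable. With threshold hypotheses, the number of EQs can be kept close to the classical $t+1$. Two questions remain.

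1. Can a polynomial-time algorithm make $\tilde O(tn/q)$ queries in total when $t$ is much larger than $n$? Theorem 2(b) reaches this number of MQs only by asking more EQs.

2. Does a bound like that of Theorem 3 hold for polynomial-time learners with arbitrary hypotheses? A proof would have to use the limit on running time, since the halving algorithm needs only $O(tn)$ EQs and no MQs.

## References

Josh Alman, Shivam Nadimpalli, Shyamal Patel, and Rocco A. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Dana Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

Dana Angluin and Donna K. Slonim. Randomly fallible teachers: Learning monotone DNF with an incomplete membership oracle. *Machine Learning*, 14:7–26, 1994.

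Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

Nader H. Bshouty and Nadav Eiron. Learning monotone DNF from a teacher that almost does not answer membership queries. *Journal of Machine Learning Research*, 3:49–57, 2002.

Nader H. Bshouty, Sally A. Goldman, Thomas R. Hancock, and Sleiman Matar. Asking questions to minimize errors. *Journal of Computer and System Sciences*, 52(2):268–286, 1996.

Vitaly Feldman, Shrenik Shah, and Neal Wadhwa. Separating models of learning with faulty teachers. In *Algorithmic Learning Theory*, 2007.

Nick Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

Hans Ulrich Simon. How many missing answers can be tolerated by query learners? *Theory of Computing Systems*, 37(1):77–94, 2004.

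Leslie G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
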